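# Sharp limits on the informativeness of tiered background knowledge in causal discovery from overlapping datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tiered IOD (tIOD) algorithm of Bang and Didelez lists the Markov equivalence classes that agree with several overlapping datasets and a known temporal ordering. We determine how long such a list has to be. Suppose that each dataset is a cohort recording all variables in some time window, and that the longest cohort starting at baseline records a fraction $\mu<1$ of the $p$ variables. We show that in the worst case $2^{(F(\mu)+o(1))p^2}$ classes remain, for an explicit piecewise quadratic function $F$. The number, lengths and overlaps of the later cohorts do not affect this exponent. Up to $\mu\approx0.175$, even a total ordering leaves the exponent at its value without tiers, about $0.602$. Beyond this threshold $F$ decreases, but only to $1/4$, whereas under causal sufficiency the exponent decreases to $0$. No design with $o(p)$ incomplete datasets, and no ordering, has an exponent below $1/4$. We also find the largest gain from tiers for an individual graph, and show that the typical gain is far smaller.

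**Keywords:** Ancestral graphs, multi-cohort studies, temporal ordering, underdetermination, lower bounds

## 1 Introduction

This work aims to quantify how much causal structure stays undetermined when overlapping datasets are combined under a known temporal ordering. We allow for latent confounding and assume oracle knowledge of the conditional independencies within each dataset. The limits we find therefore persist at any sample size.

The IOD algorithm (Tillman and Spirtes, 2011) returns all partial ancestral graphs (PAGs) that agree with a collection of overlapping datasets. Bang and Didelez (2025) added tiered background knowledge, with the aim of learning life course structures from several cohorts. They observed that tiers play a new role in this setting. With one dataset, tiers only restrict a given equivalence class. With several, they can rule out entire classes. Bang and Didelez give conditions under which their tIOD algorithm visits fewer graphs, and a four-node example in which it returns fewer PAGs. They expect the gain often to be considerable, but do not bound its size or the number of PAGs that remain.

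We determine both quantities to first order in the exponent. For cohort designs, the worst-case number of remaining PAGs is governed by one number, the fraction of the variables followed from baseline by a single cohort (Theorem 1). Tiers lower the exponent if and only if this fraction exceeds about $17.5\%$. For arbitrary designs, a single pair of variables that is never measured jointly can leave $2^{\lfloor (p-3)^2/4\rfloor}$ PAGs, whatever the ordering, and the constant $1/4$ is optimal (Theorem 2). For particular graphs, on the other hand, two tiers can reduce an output of the largest possible exponent to a single PAG (Theorem 3).

### 1.1 Related work

The listing problem goes back to the ION algorithm (Tillman et al., 2008). Triantafillou and Tsamardinos (2015) avoid the list by computing a summary of its members. Nair et al. (2024) study the number of compatible DAGs by simulation and report very large solution sets. Hahn et al. (2026) shorten the list of candidates that IOD has to validate, which leaves the final list unchanged.

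The closest theoretical work is that of Mayo-Wilson (2014), who studies which causal facts are lost, and how often, when one large study is replaced by many smaller ones. We borrow from this literature the idea of hiding a non-adjacency behind common causes that are never measured jointly. Andrews et al. (2020) and Bang and Didelez (2023) study what tiers reveal within one equivalence class. Schmid and Sly (2022) and Jahn et al. (2025) study equivalence classes of random graphs when all variables are measured together. We are not aware of earlier matching bounds on the number of classes left by overlapping datasets and tiers.

Our upper bound counts graphs through the regularity lemma, following Erdős et al. (1986); see Falgas-Ravry et al. (2019) for a general multicolour theory. The resulting optimisation uses the weight-shifting argument of Motzkin and Straus (1965). Our layered constructions are in the spirit of the partial orders of Kleitman and Rothschild (1975).

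### 1.2 Overview

Section 2 defines the quantities we study. Section 3 gives the exact exponent for cohort designs, and Section 4 the lower bound for all designs. Section 5 considers the gain from tiers for a given true graph, and Section 6 discusses limitations. Terminology and the standard results we use are collected in Appendix A. All proofs are in Appendix B.

## 2 Overlapping datasets and tiers

A *design* consists of node sets $\mathbf V_1,\dots,\mathbf V_n$, called datasets, whose union $\mathbf V$ has $p$ nodes. Throughout, no dataset equals $\mathbf V$, since otherwise the PAG is identified. A *tiered ordering* is a map $\tau$ from $\mathbf V$ onto $\{1,\dots,T\}$. We consider maximal ancestral graphs (MAGs) without selection bias. A MAG *encodes* $\tau$ if none of its directed edges points to an earlier tier. A PAG is *consistent* with $\tau$ if some MAG in its class encodes $\tau$.

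**Definition 1 (Remaining PAGs).** Two MAGs over $\mathbf V$ are *indistinguishable* if they agree on every m-separation statement $A\perp C\mid\mathbf S$ for which $\{A,C\}\cup\mathbf S$ lies within one dataset. Let $\mathbf P(\mathcal M)$ be the set of PAGs of the MAGs indistinguishable from $\mathcal M$. Let $\mathbf P_\tau(\mathcal M)$ be the subset consistent with $\tau$. Put
$$W=\max_{\mathcal M}|\mathbf P(\mathcal M)|,\qquad W_\tau=\max_{\mathcal M}|\mathbf P_\tau(\mathcal M)|,$$
where both maxima are over the MAGs that encode $\tau$.

If $\mathcal M$ is the true graph, then $\mathbf P(\mathcal M)$ is the target of IOD and $\mathbf P_\tau(\mathcal M)$ is the target of the simple tIOD. Every class in $\mathbf P_\tau(\mathcal M)$ contains a MAG that encodes $\tau$ and gives the same oracle answers as $\mathcal M$. Hence no method with these inputs can safely discard it. This includes the full tIOD, whose additional orientations act within classes.

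**Definition 2 (Design parameters).**

- The *covered past* $\mathbf B$ is the largest set of the form $\{V:\tau(V)\le t\}$, $t\ge0$, that lies within one dataset. The *coverage* is $\mu=|\mathbf B|/p$.
- The *gap size* $h$ is the smallest size of a node set that lies within no dataset.
- A set $\mathbf H$ is *initial* if $\tau(A)\le\tau(C)$ for all $A\in\mathbf H$ and $C\notin\mathbf H$. The *entry size* $r$ is the smallest size of an initial set $\mathbf H$ such that every dataset containing $\mathbf H$ is a subset of $\mathbf B$.

Choosing one missing node for each dataset shows that $h\le n$. Adding a node outside $\mathbf B$ to $\mathbf H$ shows that $h\le r+1$.

**Example 1 (Cohort designs).** In a *cohort design*, each dataset consists of all variables in an interval of tiers. Then $r=1$, because any dataset containing a given first-tier variable is a subset of $\mathbf B$. The coverage is the fraction of variables in the longest cohort that starts at baseline. More generally, $r\le n$ if every dataset either consists of the first few tiers or lacks some first-tier variable. Datasets of the second kind may be arbitrary otherwise.

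## 3 The worst case for cohort designs

Logarithms are to base 2. Let $\delta=\log(3/2)$ and $\gamma=1+2\delta-2\delta^2$, and put
$$c=\frac12+\frac{\delta^2}{4\delta+1}\approx0.602,\qquad \mu_1=\frac{\delta}{4\delta+1}\approx0.175,\qquad \mu_2=\frac{\delta}{\gamma+\delta}\approx0.283.$$
With $y_+=\max(y,0)$, define for $0\le\mu\le1$
$$F(\mu)=c-\frac{4\delta+1}{4\delta+2}\,(\mu-\mu_1)_+^2+\frac{(\gamma+\delta)^2}{4\gamma(2\delta+1)}\,(\mu-\mu_2)_+^2 .$$
This function equals $c$ on $[0,\mu_1]$ and then decreases strictly to $F(1)=1/4$. All error terms below are uniform over designs and orderings.

**Theorem 1.** *For every design and every tiered ordering,*

1. $\log W_\tau\le F(\mu)p^2+o(p^2)$;
2. $\log W_\tau\ge F(\mu)p^2-O(rp)$;
3. $cp^2-O(hp)\le\log W\le cp^2+o(p^2)$.

*In particular, for cohort designs, and whenever $r=o(p)$,*
$$W_\tau=2^{(F(\mu)+o(1))p^2}\qquad\text{and}\qquad W=2^{(c+o(1))p^2}.$$

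The proof is in Appendix B.5. For the lower bound, a few early variables are made parents of all others, so that datasets lacking one of them show no independencies. On the remaining nodes we construct a three-layer family of non-equivalent MAGs that all induce the same independencies on the covered past. For the upper bound, we count all MAGs with a prescribed skeleton on $\mathbf B$.

The two thresholds can be read off the optimal family. Up to $\mu_1$, the covered past fits into the first layer, which has no internal edges anyway. Between $\mu_1$ and $\mu_2$, the first layer grows to contain it. Beyond $\mu_2$, part of the covered past forms a clique in the second layer.

For comparison, let $W_\tau^{\mathrm{DAG}}$ be defined like $W_\tau$, but counting only the classes that contain a DAG encoding $\tau$. This corresponds to assuming causal sufficiency of $\mathbf V$.

**Proposition 1.** $\log W_\tau^{\mathrm{DAG}}=\tfrac12(1-\mu^2)p^2+O(rp+p\log p)$.

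| Coverage $\mu$ | 0 | 0.175 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|---|
| No tiers | 0.602 | 0.602 | 0.602 | 0.602 | 0.602 | 0.602 | 0.602 |
| Tiers | 0.602 | 0.602 | 0.598 | 0.537 | 0.421 | 0.325 | 0.250 |
| Tiers and causal sufficiency | 0.500 | 0.485 | 0.469 | 0.375 | 0.219 | 0.095 | 0 |

*Table 1: Coefficient of $p^2$ in the logarithm of the worst-case output size, for cohort designs.*

**Example 2.** The worst case does not require a complicated true graph. The proof shows that the bound in Theorem 1(2) is always attained with a DAG as the true graph. For a cohort design with $\mu\le\mu_2$, it is attained by a star: one baseline variable causes all others, and there are no further edges.

**Remark 1.** The final check in the tIOD pseudo-code asks that every non-adjacent pair be separated within its joint past. This is weaker than consistency with $\tau$. For example, $Y_1\to Y_3\leftarrow Y_2$, $Y_3\to Y_4$ passes the check when $Y_4$ alone forms the first of two tiers. Our upper bound uses only the weaker property, so Theorem 1(1) also bounds the output of the pseudo-code.

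## 4 A lower bound for all designs

One might hope to do better with datasets that are not time windows. The next result shows that the exponent cannot fall below $1/4$ unless all node sets of some size proportional to $p$ are measured jointly.

**Theorem 2.** *For every design and every tiered ordering,*
$$W_\tau\ \ge\ 2^{\lfloor (p-h-1)^2/4\rfloor}.$$
*Consequently, if $2\le n_p=o(p)$, then the minimum of $W_\tau$ over all designs with at most $n_p$ datasets and all tiered orderings is $2^{(1/4+o(1))p^2}$.*

The proof is in Appendix B.5. The PAGs it constructs all have the same skeleton. They differ in which edges are due to confounding, and one dataset containing all variables would distinguish them.

**Example 3.** Take 23 variables in a known total order. One cohort records all but the last, and another all but the first. Under causal sufficiency, only the parents of the last variable are in doubt, so at most $2^{22}$ graphs remain. With latent confounding, Theorem 2 gives a true graph for which at least $2^{100}$ PAGs remain.

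## 5 Informativeness for a given graph

Theorems 1 and 2 do not preclude large gains for particular true graphs. We measure this gain by the ratio $|\mathbf P(\mathcal M)|/|\mathbf P_\tau(\mathcal M)|$. It is at most the total number $N(p)$ of PAGs on $p$ nodes, and this bound is nearly attained.

**Theorem 3.**

1. *For every $p\ge6$ there are two datasets, each lacking one variable, an ordering $\tau$ with two tiers, and a MAG $\mathcal M$ encoding $\tau$, such that*
$$|\mathbf P(\mathcal M)|\ge N(p-5)\qquad\text{and}\qquad|\mathbf P_\tau(\mathcal M)|=1.$$
*The largest possible gain on $p$ nodes is $2^{(c+o(1))p^2}$.*
2. *Fix any design and $\varepsilon>0$. For all but an $\varepsilon$-fraction of the possible true PAGs, every tiered ordering consistent with the true PAG has gain at most $p!/\varepsilon$.*

The proof is in Appendix B.6. Thus two tiers can supply about $0.602p^2$ bits about the equivalence class. For most true classes, even a total order supplies only $O(p\log p)$ bits.

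## 6 Discussion

We have determined the worst-case exponent of the number of PAGs left by a cohort design, the smallest exponent achievable with few datasets, and the largest gain from tiers. The lower bounds concern the set to be learned, so they also apply to any future refinement of tIOD. For cohort designs, they show that the worst-case exponent improves only by following one cohort from baseline for longer.

The results have limitations. The upper bound is asymptotic, and its error term comes from the regularity lemma, so it says little for small $p$. Most of the PAGs we count are dense, even when the true graph is a tree. A sparsity assumption, or information beyond conditional independence, would change the problem. A long list may also have many features common to all its members.

Finally, some designs have few datasets but a large entry size, for instance when several cohorts start at baseline and omit different later variables. For these we only place the exponent between $1/4$ and $F(\mu)$. Its exact value remains open.

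## References

R. A. Ali, T. S. Richardson and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37, 2009.

B. Andrews, P. Spirtes and G. F. Cooper. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. *AISTATS*, 2020.

C. W. Bang and V. Didelez. Do we become wiser with time? On causal equivalence with tiered background knowledge. *UAI*, 2023.

C. W. Bang and V. Didelez. Constraint-based causal discovery with tiered background knowledge and latent variables in single or overlapping datasets. *CLeaR*, 2025. arXiv:2503.21526.

P. Erdős, P. Frankl and V. Rödl. The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent. *Graphs and Combinatorics*, 2, 1986.

V. Falgas-Ravry, K. O'Connell and A. Uzzell. Multicolor containers, extremal entropy, and counting. *Random Structures & Algorithms*, 54, 2019.

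M. Hahn, A. Zajak, D. Heider and A. H. Ribeiro. Federated causal discovery across heterogeneous datasets under latent confounding. arXiv:2603.05149, 2026.

E. Jahn, F. Eberhardt and L. J. Schulman. Lower bounds on the size of Markov equivalence classes. *UAI*, 2025.

D. J. Kleitman and B. L. Rothschild. Asymptotic enumeration of partial orders on a finite set. *Transactions of the AMS*, 205, 1975.

J. Komlós and M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, volume 2, 1996.

C. Mayo-Wilson. The limits of piecemeal causal inference. *British Journal for the Philosophy of Science*, 65, 2014.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

P. Nair, P. Bhandari, M. Abavisani, S. Plis and D. Danks. ION-C: Integration of overlapping networks via constraints. arXiv:2411.04243, 2024.

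T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.

R. E. Tillman, D. Danks and C. Glymour. Integrating locally learned causal structures with overlapping variables. *NIPS*, 2008.

R. E. Tillman and P. Spirtes. Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. *AISTATS*, 2011.

S. Triantafillou and I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *JMLR*, 16, 2015.

## Appendix A. Terminology

### A.1 Ancestral graphs

Graphs have directed and bidirected edges, with at most one edge per pair of nodes. The set $\mathrm{an}(A)$ consists of $A$ and all nodes with a directed path to $A$. A graph is *ancestral* if it has no directed cycle and no edge $A\leftrightarrow C$ with $A\in\mathrm{an}(C)$. A node set is *ancestral* if it contains all ancestors of its members. We write $\mathcal M[\mathbf K]$ for the subgraph induced on $\mathbf K$.

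An interior node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A *v-structure* is a three-node path with non-adjacent endpoints whose middle node is a collider. A path is *inducing* if every interior node is a collider and an ancestor of an endpoint. A *MAG* is an ancestral graph with no inducing path between non-adjacent nodes.

A path is *m-connecting* given $\mathbf S$ if its non-colliders lie outside $\mathbf S$ and its colliders are ancestors of nodes in $\mathbf S$. We write $A\perp C\mid\mathbf S$ if no such path joins $A$ and $C$. MAGs with the same m-separations are *Markov equivalent*, and we identify a PAG with its equivalence class.

We use the following standard facts (Richardson and Spirtes, 2002; Ali et al., 2009).

- **(M1)** If $\mathbf K$ is an ancestral set, then $\mathcal M$ and $\mathcal M[\mathbf K]$ agree on all m-separation statements within $\mathbf K$.
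- **(M2)** An ancestral graph is a MAG if and only if every non-adjacent pair $A,C$ is separated by some set. In that case $(\mathrm{an}(A)\cup\mathrm{an}(C))\setminus\{A,C\}$ is such a set.
- **(M3)** Markov equivalent MAGs have the same skeleton and v-structures.
- **(M4)** If $A\perp C\mid\emptyset$ and $A'\in\mathrm{an}(A)$, then $A'\perp C\mid\emptyset$.
- **(M5)** If $A$ and $C$ are separated by $\{D\}$ but not by $\emptyset$, then $D\in\mathrm{an}(A)\cup\mathrm{an}(C)$.

### A.2 Regularity

Suppose that all pairs of nodes are coloured with three colours. Two disjoint node sets form an *$\varepsilon$-regular pair* if the density of each colour between them changes by at most $\varepsilon$ on passing to subsets containing at least an $\varepsilon$-fraction of each. We use the multicolour regularity and embedding lemmas in the following form (see Komlós and Simonovits, 1996).

- **(R1)** For all $\varepsilon>0$ and $K$ there is a $K'$ with the following property. Given a colouring on $p\ge K'$ nodes and a partition of the nodes into at most $K$ parts, there are $k\le K'$ disjoint *clusters* of equal size, each within one part. They cover all but $\varepsilon p$ nodes, and all but $\varepsilon k^2$ pairs of clusters are $\varepsilon$-regular.
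- **(R2)** Let $\varepsilon$ be sufficiently small in terms of $\eta>0$. Take at most four distinct clusters, and assign to some of their $\varepsilon$-regular pairs a colour of density at least $\eta$ in that pair. Then one node can be chosen from each cluster so that all assigned colours are realised.

## Appendix B. Proofs

Put $\sigma=2\delta+1$, so that $\gamma=\sigma-2\delta^2>\delta$. Define
$$\Phi(\mu,\nu)=\frac{\nu^2}{2}+(1+\delta)\mu\nu+\frac{\delta^2(\nu-\mu)^2}{2\sigma}+\frac{t_+^2}{4\gamma\sigma},\qquad t=\gamma\mu-\delta\nu .$$
For $\nu=1-\mu$, the first three terms sum to $c-\frac{4\delta+1}{4\delta+2}(\mu-\mu_1)^2$, and $t=(\gamma+\delta)(\mu-\mu_2)$. Hence
$$F(\mu)=\Phi(\mu,1-\mu)\qquad\text{for }\mu_1\le\mu\le1. \tag{1}$$
In particular $F(1)=(2\delta^2+\gamma)/(4\sigma)=1/4$. We will also use that $F$ is Lipschitz.

### B.1 Three graphical lemmas

**Lemma 1.** *In an ancestral graph, let $\langle A,C_1,\dots,C_k,D\rangle$ be an inducing path between non-adjacent nodes. Then $k\ge2$, $C_1\in\mathrm{an}(D)$, $C_k\in\mathrm{an}(A)$, and all edges of the path are bidirected.*

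**Proof.** The first edge has an arrowhead at $C_1$, so $C_1\notin\mathrm{an}(A)$ and hence $C_1\in\mathrm{an}(D)$. Likewise $C_k\in\mathrm{an}(A)\setminus\mathrm{an}(D)$, so $k\ge2$. If $A\to C_1$, then $C_k\in\mathrm{an}(A)\subseteq\mathrm{an}(D)$, a contradiction. The last edge is treated symmetrically, and every other edge joins two colliders. ∎

**Lemma 2.** *Let $\mathbf K$ be an ancestral set in a MAG $\mathcal M$, and let every node outside $\mathbf K$ be adjacent to all other nodes. Then $A\perp C\mid\mathbf S$ holds in $\mathcal M$ if and only if $\{A,C\}\cup\mathbf S\subseteq\mathbf K$ and it holds in $\mathcal M[\mathbf K]$.*

**Proof.** Separated nodes are non-adjacent, so we may assume $A,C\in\mathbf K$. If $\mathbf S$ contains a node $X\notin\mathbf K$, then $X$ is a parent of neither $A$ nor $C$, so $\langle A,X,C\rangle$ is m-connecting. Otherwise (M1) applies. ∎

For MAGs $\mathcal K$ and $\mathcal N$ on disjoint sets $\mathbf K$ and $\mathbf X$, let $\mathcal K\Rightarrow\mathcal N$ be their union together with all directed edges from $\mathbf K$ to $\mathbf X$.

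**Lemma 3.** *The graph $\mathcal K\Rightarrow\mathcal N$ is a MAG. In it, $A\perp C\mid\mathbf S$ holds in exactly the following two cases:*

- *(a) $A,C\in\mathbf K$, $\mathbf S\subseteq\mathbf K$, and $A\perp C\mid\mathbf S$ in $\mathcal K$;*
- *(b) $A,C\in\mathbf X$, $\mathbf K\subseteq\mathbf S$, and $A\perp C\mid\mathbf S\setminus\mathbf K$ in $\mathcal N$.*

*In particular, non-equivalent choices of $\mathcal N$ give non-equivalent MAGs.*

**Proof.** No directed path leads from $\mathbf X$ to $\mathbf K$, and no bidirected edge joins the two sets. So the graph is ancestral and $\mathbf K$ is an ancestral set. Pairs with one node in each set are adjacent.

Let $A,C\in\mathbf K$. A node $X\in\mathbf S\cap\mathbf X$ opens the path $A\to X\leftarrow C$. If there is no such node, (M1) gives (a).

Let $A,C\in\mathbf X$. A node $D\in\mathbf K\setminus\mathbf S$ leaves the path $A\leftarrow D\to C$ open. If $\mathbf K\subseteq\mathbf S$, every path that enters $\mathbf K$ is blocked at its first node there, which is a non-collider. Paths within $\mathbf X$ behave as in $\mathcal N$, because nodes of $\mathbf X$ have the same descendants in both graphs. This gives (b).

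Maximality now follows from (M2). ∎

### B.2 The three-layer family

**Lemma 4.** *Let $p\ge2$ nodes be totally ordered, and let $\mathbf B$ consist of the first $m$ of them, where $0\le m<p$. There are at least $2^{F(m/p)p^2-O(p)}$ pairwise non-equivalent MAGs whose directed edges follow the order and which agree on all m-separation statements within $\mathbf B$.*

**Proof.** *Construction.* Cut the order into consecutive layers $\mathbf L_1,\mathbf L_2,\mathbf L_3$ with $\mathbf B\subseteq\mathbf L_1\cup\mathbf L_2$. Put $\mathbf E=\mathbf L_2\cap\mathbf B$ and $\mathbf D=\mathbf L_2\setminus\mathbf B$. The sizes are chosen below so that $\mathbf L_1$ and $\mathbf D$ are non-empty. Each pair of nodes takes one of the following options, with directed edges pointing to the later layer.

| Pair | Options |
|---|---|
| within $\mathbf L_1$ | no edge |
| within $\mathbf E$, or within $\mathbf L_3$ | $\leftrightarrow$ |
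| any other pair within $\mathbf L_2$ | $\leftrightarrow$, no edge |
| between $\mathbf L_1$ and $\mathbf E$ | $\to$, $\leftrightarrow$ |
| between $\mathbf L_1$ and $\mathbf D$, or between $\mathbf L_2$ and $\mathbf L_3$ | $\to$, $\leftrightarrow$, no edge |
| between $\mathbf L_1$ and $\mathbf L_3$ | $\to$, no edge |

We also fix two nodes $Q\in\mathbf L_1$ and $Q'\in\mathbf D$. We require that $Q$ has bidirected edges to all of $\mathbf L_2$ and no edge to $\mathbf L_3$. We require that $Q'$ has bidirected edges to all of $\mathbf L_1$ and no edge to the rest of $\mathbf L_2$. This fixes at most $2p$ pairs.

*Every member is a MAG.* A directed path with more than one edge runs from $\mathbf L_1$ to $\mathbf L_3$, and no bidirected edge joins these layers. So the graph is ancestral.

Consider an inducing path as in Lemma 1. Both endpoints have parents, so neither is in $\mathbf L_1$. They are non-adjacent, so they are not both in $\mathbf L_3$; say $A\in\mathbf L_2$. Then $C_k\in\mathrm{an}(A)$ lies in $\mathbf L_1$, and $C_k\leftrightarrow D$ forces $D\in\mathbf L_2$. All interior nodes therefore lie in $\mathbf L_1$. This contradicts $C_1\leftrightarrow C_2$.

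*The members agree within $\mathbf B$.* The set $\mathbf B$ is ancestral. In the subgraph it induces, $\mathbf L_1\cap\mathbf B$ is an ancestral set without edges, and every node of $\mathbf E$ is adjacent to all other nodes. By (M1) and Lemma 2, a statement $A\perp C\mid\mathbf S$ within $\mathbf B$ holds exactly when it involves no node of $\mathbf E$.

*No two members are equivalent.* Members with the same skeleton can differ only in whether an edge between consecutive layers is directed or bidirected. An edge between $A\in\mathbf L_2$ and $C\in\mathbf L_3$ is bidirected exactly when $\langle Q,A,C\rangle$ is a v-structure. An edge between $A\in\mathbf L_1$ and $C\in\mathbf L_2\setminus\{Q'\}$ is bidirected exactly when $\langle Q',A,C\rangle$ is a v-structure. The edges between $\mathbf L_1$ and $Q'$ are fixed. Now apply (M3).

*Counting.* Let $\mathbf L_1,\mathbf E,\mathbf D,\mathbf L_3$ have sizes $up,ap,bp,zp$ up to $O(1)$, where $u+a+b+z=1$. By the table, the logarithm of the number of members is at least $\varphi p^2-O(p)$, where
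$$\varphi=\tfrac12-\tfrac12(u^2+a^2+z^2)+\delta(ub+az+bz).$$
Put $\mu=m/p$ and $\nu=1-\mu$. If $\mu<\mu_1$, take $u=z=\mu_1$ and $a=0$. Then $\varphi=\frac12+2\delta\mu_1-(4\delta+1)\mu_1^2=c$.

If $\mu\ge\mu_1$, take $u=\mu-a$ and $b=\nu-z$, which gives
$$\varphi=\tfrac12\nu^2+(1+\delta)\mu\nu+a(\mu-\delta\nu)-a^2+\delta(\nu-\mu+2a)z-\tfrac12\sigma z^2 .$$
With $z=\delta(\nu-\mu+2a)/\sigma$ this becomes
$$\varphi=\tfrac12\nu^2+(1+\delta)\mu\nu+\frac{\delta^2(\nu-\mu)^2}{2\sigma}+\frac{at-\gamma a^2}{\sigma}.$$
The choice $a=t_+/(2\gamma)$ yields $\varphi=\Phi(\mu,\nu)=F(\mu)$. These values are admissible. Indeed $0\le a\le\mu/2$, and $\mu-2a=\min(\mu,\delta\nu/\gamma)$ lies in $(0,\nu)$, so $0<z<\nu$.

In both cases take $|\mathbf L_1|=\lceil up\rceil$ and $|\mathbf L_3|=\lfloor zp\rfloor$. Then $\mathbf L_1\neq\emptyset$. In the first case $|\mathbf D|\ge(1-2\mu_1)p-1>0$. In the second case $|\mathbf L_1|\le m$, so $|\mathbf D|=\nu p-\lfloor zp\rfloor>0$. ∎

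### B.3 A weighted extremal problem

A *template* is a finite, linearly ordered set of *types*, each labelled *early* or *late*, together with symmetric weights $w_{ij}$, where $w_{ii}=0$. The labels need not follow the order. A pair of early types has weight $0$ or $1$. Any other pair has weight $0$, $1$ or $1+\delta$. A pair is *heavy* if it has the largest weight allowed for it. We require:

- **(T1)** No three types are pairwise heavy.
- **(T2)** There are no $i<j<k<l$ such that $ij$, $jk$, $kl$ and $il$ are all heavy.
- **(T3)** If $i<i'<j<j'$ and $ij$, $ij'$, $i'j$, $i'j'$ are all heavy, then $w_{ii'}=0$ or $w_{jj'}=0$.

These conditions are preserved by deleting types and by reversing the order.

Given a probability vector $x$ of *masses* on the types, let $\mu(x)$ and $\nu(x)$ be the total early and late mass. Put
$$f(x)=\sum_{i<j}w_{ij}x_ix_j,\qquad D_i=\frac{\partial f}{\partial x_i}=\sum_jw_{ij}x_j .$$
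Call $j$ a *neighbour* of $i$ if $ij$ is heavy, and let $d_i$ be the total mass of the neighbours of $i$. By (T1),
$$d_i+d_j\le1\qquad\text{whenever }ij\text{ is heavy}. \tag{2}$$

**Lemma 5.** *For every template and every $x$, we have $f(x)\le c$.*

**Proof.** Relabelling all types as late keeps the weights and creates no new heavy pairs. So assume that all types are late. Choose a maximiser $x$ of smallest support, and delete the types of mass zero.

If $w_{ij}=0$ for some $i\ne j$, then $f$ is affine under transfers of mass between $i$ and $j$. One of the two could then be emptied without decreasing $f$. Hence all weights between distinct types are positive, and $D_i=1-x_i+\delta d_i$.

At the maximum all $D_i$ are equal, and $\sum_ix_iD_i=2f(x)$. With $\lambda=2f(x)-1$, this gives
$$\delta d_i=\lambda+x_i\qquad\text{for all }i. \tag{3}$$
Suppose that $f(x)>c$, which means $\lambda>2\delta\mu_1$. Let $v$ be a type of largest mass. By (3) it has a neighbour, so (2) and (3) give
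$$x_v\le\delta-2\lambda<\delta-4\delta\mu_1=\mu_1 .$$
Also $d_v>\lambda/\delta>2\mu_1>2x_v$, so $v$ has at least three neighbours. Two of them lie on the same side of $v$. After reversing the order if necessary, call them $j,j'$ with $v<j<j'$.

Let $y\neq v$ be a common neighbour of $j$ and $j'$. Since all weights are positive, (T3) excludes $y<j$. Condition (T2) excludes $j<y<j'$. By (T3) again, there is at most one such $y>j'$. So the common neighbours of $j$ and $j'$, including $v$, have total mass at most $2x_v$.

By (T1), neither $j$ nor $j'$ shares a neighbour with $v$. Therefore $d_v+d_j+d_{j'}\le1+2x_v$. Multiply by $\delta$ and use (3). As $2\delta>1$, we obtain
$$3\lambda\le\delta+(2\delta-1)x_v<(4\delta+1)\mu_1+(2\delta-1)\mu_1=6\delta\mu_1,$$
a contradiction. ∎

**Lemma 6.** *For every template and every $x$, we have $f(x)\le F(\mu(x))$.*

**Proof.** For $\mu(x)\le\mu_1$ this is Lemma 5. For the remaining range we need two inequalities for the partial derivatives of $\Phi$. The function $\Phi$ is continuously differentiable and positively homogeneous of degree two, with
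$$\Phi_\mu=(1+\delta)\nu-\frac{\delta^2(\nu-\mu)}{\sigma}+\frac{t_+}{2\sigma},\qquad
\Phi_\nu=\nu+(1+\delta)\mu+\frac{\delta^2(\nu-\mu)}{\sigma}-\frac{\delta t_+}{2\gamma\sigma}.$$
For $\mu+\nu=1$ it follows that
$$2\Phi_\mu=\mu+(2+\delta)\nu+\frac{t_+-t}{\sigma}\ \ge\ \mu+(2+\delta)\nu, \tag{4}$$
$$\Phi_\mu+\Phi_\nu=1+\delta+\nu+\frac{(\gamma-\delta)t_+}{2\gamma\sigma}\ \ge\ 1+\delta+\nu. \tag{5}$$

Maximise $g(x)=f(x)-\Phi(\mu(x),\nu(x))$ over the probability vectors with $\mu(x)\ge\mu_1$. By (1), we must show that the maximum is not positive. Suppose it is. Take a maximiser of smallest support and delete the types of mass zero.

By Lemma 5 and (1), we have $\mu=\mu(x)>\mu_1$, so the constraint on $\mu$ is inactive. All partial derivatives of $g$ at $x$ are therefore equal. By Euler's identity their common value is $2g(x)>0$. Thus
$$D_i>\Phi_\mu\ \text{ for early }i,\qquad D_j>\Phi_\nu\ \text{ for late }j. \tag{6}$$

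Transferring mass between early types leaves $\Phi$ unchanged. As in Lemma 5, minimality of the support implies that any two early types have positive weight, and hence form a heavy pair. By (T1) there are at most two early types, and since $\mu>0$ there is at least one.

*Two early types $i,i'$.* By (T1), no late type is a neighbour of both. Hence $D_i+D_{i'}\le\mu+(2+\delta)\nu$. This contradicts (4) and (6).

*One early type $i$.* Here $D_i\le\nu+\delta d_i$, while (4) and (6) give $D_i>\nu$. So $i$ has a neighbour $j$, which is late and satisfies $D_j\le1+\delta d_j$. By (2), $D_i+D_j\le1+\delta+\nu$. This contradicts (5) and (6). ∎

### B.4 Counting MAGs with a partly known skeleton

**Lemma 7.** *Let $\mathbf B\subseteq\mathbf V$ have $\mu p$ nodes, and let $\Gamma$ be an undirected graph on $\mathbf B$. The number of MAGs on $\mathbf V$ whose skeleton on $\mathbf B$ is $\Gamma$ is at most $2^{F(\mu)p^2+o(p^2)}$, uniformly in $\mathbf B$ and $\Gamma$.*

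**Proof.** Fix $0<\eta\le1/8$. Choose $\varepsilon\le\eta$ small enough for (R2), and let $p$ be large.

*From a MAG to a template.* Given such a MAG, choose a topological order of its directed edges. Colour each pair of nodes *directed*, *bidirected* or *absent*. The order and the colouring determine the MAG. Cut the order into $\lceil1/\eta\rceil$ intervals of nearly equal length. Split each interval into its parts inside and outside $\mathbf B$, and apply (R1) to this partition. Let $k$ be the number of clusters and $q$ their size.

Call a pair of clusters *good* if it is $\varepsilon$-regular and its clusters lie in different intervals. Its *palette* is the set of colours of density at least $\eta$. We take the clusters as types, ordered compatibly with the intervals. A cluster is early if it lies in $\mathbf B$. The weights are as follows.

- A pair that is not good has weight $0$.
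- A good pair of early clusters has weight $1$ if its palette contains both kinds of edge, and weight $0$ otherwise.
- For any other good pair, the weight is the logarithm of the size of its palette.

Every heavy pair is good and has both kinds of edge in its palette. Within a good pair, all directed edges point from the smaller type to the larger.

We check the template conditions using (R2). A violation of (T1) would give nodes $A_1\to A_2\to A_3$ with $A_1\leftrightarrow A_3$. A violation of (T2) would give $A_1\to A_2\to A_3\to A_4$ with $A_1\leftrightarrow A_4$. Neither occurs in an ancestral graph.

Suppose that $i<i'<j<j'$ violate (T3). Then $ii'$ and $jj'$ are good, with palettes of size at least two. Neither palette contains *directed*, since otherwise the clusters $i,i',j$ or $i,j,j'$ would contain the three-node configuration just excluded. So both palettes equal $\{\textit{bidirected},\textit{absent}\}$. By (R2) there are nodes $A,A',C,C'$ in $i,i',j,j'$, respectively, with
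$$C\leftrightarrow A\leftrightarrow A'\leftrightarrow C',\qquad A\to C',\qquad A'\to C,$$
and with $C,C'$ non-adjacent. This is an inducing path between non-adjacent nodes, a contradiction. We therefore have a template.

*Counting.* There are $2^{O_\eta(p\log p)}$ choices for the order, the clusters, the good pairs and their palettes. Fix one choice that arises from a MAG.

Call a pair of nodes *exceptional* if it does not lie in a good pair of clusters, or if its colour is outside the palette. There are four sources of exceptional pairs: uncovered nodes, irregular pairs of clusters, pairs within one interval, and colours outside a palette. Each contributes at most $\eta p^2$ pairs. The exceptional pairs and their colours can thus be chosen in at most
$$\sum_{s\le4\eta p^2}\binom{p^2}{s}3^s\le2^{(H_2(4\eta)+8\eta)p^2}$$
ways, where $H_2$ is the binary entropy function.

Any other pair of nodes, in clusters $i$ and $j$, has at most $2^{w_{ij}}$ possible colours. When both clusters are early, this holds because $\Gamma$ determines whether the colour is *absent*. Let $x$ be uniform on the clusters. By Lemma 6, the logarithm of the number of choices for these pairs is at most
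$$q^2\sum_{i<j}w_{ij}=(kq)^2f(x)\le p^2F(\mu(x)).$$
The clusters cover all but $\varepsilon p$ nodes, so $|\mu(x)-\mu|\le2\varepsilon$. Altogether, the logarithm of the number of MAGs is at most
$$\bigl(F(\mu)+H_2(4\eta)+O(\eta)\bigr)p^2+O_\eta(p\log p).$$
Since $\eta$ can be taken arbitrarily small, the lemma follows. ∎

Taking $\mathbf B=\emptyset$ in Lemmas 4 and 7 gives
$$cp^2-O(p)\le\log N(p)\le cp^2+o(p^2). \tag{7}$$

### B.5 Worst-case bounds

**Proof of Theorem 1.** *Part 1.* In any MAG encoding $\tau$, the set $\mathbf B$ is ancestral. By (M2), two nodes of $\mathbf B$ are non-adjacent exactly when some subset of $\mathbf B$ separates them; see also Bang and Didelez (2025, Section 3). Since $\mathbf B$ lies within one dataset, all PAGs in $\mathbf P_\tau(\mathcal M)$ have the same skeleton on $\mathbf B$. Now apply Lemma 7.

*Part 2.* We have $r\ge1$, because $\mathbf B\neq\mathbf V$. We may assume $p\ge4$ and $r\le p/2$, since otherwise the bound is trivial. Let $\mathbf H$ be an initial set of size $r$ as in Definition 2. Choose a total order that refines $\tau$ and begins with $\mathbf H$. Let $\mathcal H$ be the complete DAG on $\mathbf H$ that follows this order.

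Put $\mathbf V'=\mathbf V\setminus\mathbf H$ and $\mathbf B'=\mathbf B\setminus\mathbf H$. Both $\mathbf H$ and $\mathbf B$ are proper initial segments of the order, so $\mathbf B'$ is a proper initial segment of $\mathbf V'$. Moreover $|\mathbf B'|/|\mathbf V'|=\mu+O(r/p)$. Lemma 4 therefore gives $2^{F(\mu)p^2-O(rp)}$ non-equivalent MAGs $\mathcal N$ on $\mathbf V'$ that agree within $\mathbf B'$.

By Lemma 3, the graphs $\mathcal H\Rightarrow\mathcal N$ are non-equivalent MAGs. They encode $\tau$, since all directed edges follow the order. As $\mathcal H$ is complete, all their separations are of type (b), with a conditioning set containing $\mathbf H$. Any dataset containing $\mathbf H$ is a subset of $\mathbf B$. So the separations within datasets depend only on the separations of $\mathcal N$ within $\mathbf B'$. The graphs are thus indistinguishable, which proves the bound.

For Example 2, let $\mathcal N_0$ be the DAG on $\mathbf V'$ in which each node of $\mathbf E$ has all earlier nodes as parents, with no other edges. By Lemma 2 it agrees with the family within $\mathbf B'$. Hence the DAG $\mathcal H\Rightarrow\mathcal N_0$ can serve as the true graph. If $r=1$ and $\mu\le\mu_2$, then $|\mathbf B'|/|\mathbf V'|\le\mu_2$, so $\mathbf E=\emptyset$ and this DAG is a star.

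*Part 3.* The upper bound follows from (7). For the lower bound, let $\mathbf H$ now be a set of $h$ nodes lying within no dataset, and let $\mathcal H$ be a complete DAG on it. For every MAG $\mathcal N$ on the other nodes, Lemma 3 shows that $\mathcal H\Rightarrow\mathcal N$ has no separation within any dataset. It is therefore indistinguishable from a complete DAG that encodes $\tau$. Hence $W\ge N(p-h)$, and (7) applies. ∎

**Proof of Proposition 1.** A DAG is determined by its skeleton and a topological order. The skeleton on $\mathbf B$ is fixed, as in Part 1 above. So at most $p!\,2^{\binom p2-\binom{|\mathbf B|}2}$ DAGs remain.

For the lower bound, repeat Part 2 with $\mathcal N$ ranging over all DAGs on $\mathbf V'$ that follow the order and have no edge within $\mathbf B'$. They agree within $\mathbf B'$ by (M1), and they have distinct skeletons. There are $2^{\binom{|\mathbf V'|}2-\binom{|\mathbf B'|}2}$ of them. ∎

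**Proof of Theorem 2.** Choose a total order refining $\tau$, with last node $Z$. Let $\mathbf H$ be a set of $h$ nodes lying within no dataset, and put $\mathbf H'=\mathbf H\setminus\{Z\}$. Split the nodes outside $\mathbf H\cup\{Z\}$ as evenly as possible into an earlier part $\mathbf Y$ and a later part $\mathbf X$. Consider the graphs with exactly the following edges:

- $X\leftrightarrow X'$ for all distinct $X,X'\in\mathbf X$;
- $H\leftrightarrow X$ for all $H\in\mathbf H'$ and $X\in\mathbf X$;
- $H\to Z$ for all $H\in\mathbf H'$, and $Y\leftrightarrow Z$ for all $Y\in\mathbf Y$;
- for each $Y\in\mathbf Y$ and $X\in\mathbf X$, either $Y\to X$ or $Y\leftrightarrow X$.

There are $2^{|\mathbf X||\mathbf Y|}\ge2^{\lfloor(p-h-1)^2/4\rfloor}$ such graphs, and their directed edges follow the order.

Put $\mathbf K=\mathbf Y\cup\mathbf H'$. This set contains no edge, and every directed edge leads from $\mathbf K$ to its complement. So each graph is ancestral. The interior nodes of an inducing path have children and thus lie in $\mathbf K$. By Lemma 1, each graph is a MAG.

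The only non-adjacent pairs are the pairs within $\mathbf K$ and the pairs $X,Z$ with $X\in\mathbf X$. Two nodes of $\mathbf K$ are separated by every $\mathbf S\subseteq\mathbf K$, by (M1). They are separated by no other set, because every node outside $\mathbf K$ forms a v-structure with them. A dataset containing $Z$ lacks some $H\in\mathbf H'$, so the path $X\leftrightarrow H\to Z$ cannot be blocked within that dataset. All the graphs are therefore indistinguishable.

The triple $\langle X,Y,Z\rangle$ is a v-structure exactly when $Y\leftrightarrow X$. By (M3), no two of the graphs are equivalent. This proves the inequality.

Since $h\le n$, the stated minimum is at least $2^{(1/4-o(1))p^2}$. For the converse, take a total order and two datasets, lacking the last and the first variable respectively. Then $\mu=1-1/p$, and Theorem 1(1) applies with $F(\mu)\to1/4$. ∎

### B.6 The gain for a given graph

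**Proof of Theorem 3.** *Part 1.* Let $\mathcal K$ be the DAG on $\mathbf K=\{Y_1,Y_2,Y_3,Y_4,Z\}$ with edges $Y_1\to Y_3\leftarrow Y_2$ and $Y_3\to Y_4$. Let $\mathbf X$ be the other $p-5$ nodes. Put $\mathbf X$ in tier 1 and $\mathbf K$ in tier 2, and take
$$\mathbf V_1=\mathbf V\setminus\{Z\},\qquad\mathbf V_2=\mathbf V\setminus\{Y_3\}.$$
Let $\mathcal M$ consist of $\mathcal K$ and a bidirected edge on every pair that meets $\mathbf X$. This graph is ancestral and encodes $\tau$. Its non-adjacent pairs lie in the ancestral set $\mathbf K$, so it is a MAG by (M1) and (M2). By Lemma 2, its separations are exactly those of $\mathcal K$.

No dataset contains $\mathbf K$. So by Lemma 3, the graph $\mathcal K\Rightarrow\mathcal N$ is indistinguishable from $\mathcal M$ for every MAG $\mathcal N$ on $\mathbf X$. Hence $|\mathbf P(\mathcal M)|\ge N(p-5)$.

Now let $\mathcal M'$ encode $\tau$ and be indistinguishable from $\mathcal M$. We show that it is equivalent to $\mathcal M$. All statements below refer to $\mathcal M'$.

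*(i) $Y_3\in\mathrm{an}(Y_4)$.* In $\mathbf V_1$, the nodes $Y_1,Y_4$ are separated by $\{Y_3\}$ but not by $\emptyset$. By (M5), $Y_3$ is an ancestor of one of them. Also $Y_1\perp Y_2\mid\emptyset$ holds, while $Y_3\perp Y_2\mid\emptyset$ fails. So (M4) gives $Y_3\notin\mathrm{an}(Y_1)$.

*(ii) $Y_i\perp Z\mid\emptyset$ for all $i$.* For $i\ne3$ this is a statement within $\mathbf V_2$. For $i=3$ it follows from (i) and (M4).

*(iii) Both $\mathbf X$ and $\mathbf K$ are ancestral sets.* For $\mathbf X$ this is the background knowledge. By (ii), each node of $\mathbf K$ is separated by $\emptyset$ from another node of $\mathbf K$. A node $X\in\mathbf X$ is separated by $\emptyset$ from no node, because every pair containing $X$ lies within a dataset and is adjacent in $\mathcal M$. By (M4), $X$ is not an ancestor of any node of $\mathbf K$.

*(iv) Each $X\in\mathbf X$ is adjacent to every other node $A$.* By (ii) and (iii), the sets $\mathbf X$, $\{Y_1,\dots,Y_4\}$ and $\{Z\}$ are all ancestral. So $\mathrm{an}(X)\cup\mathrm{an}(A)$ lies within one dataset. If $X$ and $A$ were non-adjacent, (M2) would give a separation within that dataset which fails in $\mathcal M$.

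The ancestral set $\{Y_1,\dots,Y_4\}$ lies within $\mathbf V_1$, and $Z$ is isolated in $\mathcal M'[\mathbf K]$. Hence $\mathcal M'[\mathbf K]$ is equivalent to $\mathcal K$. By (iii), (iv) and Lemma 2, $\mathcal M'$ is equivalent to $\mathcal M$. Thus $|\mathbf P_\tau(\mathcal M)|=1$. The largest gain lies between $N(p-5)$ and $N(p)$, and (7) gives its exponent.

*Part 2.* The sets $\mathbf P(\mathcal M)$ partition the PAGs on $\mathbf V$. Fix one such set $\mathbf P$. For a total order $\pi$, let $\mathbf P_\pi$ consist of the members consistent with $\pi$. Call $\mathbf P_\pi$ *small* if it has fewer than $\varepsilon|\mathbf P|/p!$ members. The small sets together contain at most $\varepsilon|\mathbf P|$ PAGs.

Let the true PAG be any other member of $\mathbf P$, and let $\tau$ be consistent with it. Some MAG in its class encodes $\tau$, and this MAG has a topological order $\pi$ that refines $\tau$. The true PAG lies in $\mathbf P_\pi$, so $\mathbf P_\pi$ is not small. Every member of $\mathbf P_\pi$ is consistent with $\tau$, so the gain is at most $p!/\varepsilon$. Summing the exceptions over all sets $\mathbf P$ completes the proof. ∎
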